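# A Short Existence Proof for Strongly Nonlinear Impulsive Equations with Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the existence theorem of Wei, Hou and Teo for impulsive delay equations in a compact Gelfand triple. The principal operator is monotone, hemicontinuous and coercive, and the delay term is continuous in the history; both satisfy growth conditions. Beyond the classical theory for a prescribed right-hand side, the proof needs two integral inequalities and elementary limit arguments. It uses no topological fixed point theorem and no Aubin–Lions lemma. We assume that the delay term is measurable along trajectories. The original proof uses this property, and we show that the theorem fails without it.

**Keywords:** *Monotone operator; impulse; time delay; Tonelli approximation; compactness.*

**Mathematics Subject Classification (2000):** 47H05, 34A37, 34K30.

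## 1 Introduction

Evolution equations with delay and impulses describe processes that depend on their past and change abruptly at certain instants. When the principal part is nonlinear there is no variation of constants formula, and solutions have to be found from energy estimates and compactness.

Fix $D=\{t_1<\dots<t_m\}\subset(0,T)$ and $r>0$, and write $x_t(\theta)=x(t+\theta)$ for $\theta\in[-r,0]$. We consider

$$
\begin{cases}
\dot x(t)+A(t,x(t))=f(t,x_t), & t\in[0,T]\setminus D,\\
x(t)=\phi(t), & t\in[-r,0],\\
x(t_i+)-x(t_i)=G_i(x(t_i)), & i=1,\dots,m.
\end{cases}\tag{1.1}
$$

Volume 6, Number 3 of *Nonlinear Dynamics and Systems Theory* contains six independent articles. Our subject is the main theorem of the article by Wei, Hou and Teo [11, Theorem 4.1], which asserts existence and boundedness of solutions of (1.1).

Their proof starts from the solvability of $\dot u+A(t,u)=g$ for prescribed $g$. It then uses Gronwall's lemma, bounds on time derivatives, the Aubin–Lions lemma and the Leray–Schauder theorem. Initial values are treated in three stages (zero, in $V$, in $H$), and the last stage requires a weak limit in the nonlinear operator. Related work on evolution inclusions includes [3, 6, 7]. In [3], for example, derivative bounds and a compact embedding again prepare the way for a fixed point theorem. The shortest route known to us is to prove by the Aubin–Lions lemma that $g\mapsto u$ is compact, and then to apply Schauder's theorem.

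We start from the same solvability theorem and use none of the other tools just listed. The main observation is that monotonicity prevents two solutions from separating quickly, so it suffices to compare them at finitely many times. Fatou's lemma supplies such times at which a subsequence is bounded in $V$. This gives compactness in the uniform norm directly. A small lag in the right-hand side then replaces the fixed point theorem, and all initial values are treated at once.

The lag is Tonelli's classical device [9]. Compactness of the solution map is also a known phenomenon; see Baras [2] and Vrabie [10] for accretive operators, and [6, 7] for evolution triples. Sampling on a shifted grid has relatives in the compactness criteria of Maitre [5] and of Rossi and Savaré [8]. What we contribute is the direct compactness argument in Step 2 below and the resulting proof for (1.1).

One correction to [11] is necessary. Step 1 of the proof of [11, Theorem 3.1] infers from the Carathéodory conditions that $t\mapsto f(t,x_t)$ is measurable. This inference fails when $x$ jumps, and Example 5.1 shows that the theorem is false as literally printed. We therefore state this measurability as hypothesis (A0). Difficulties of this kind with discontinuous histories have been noted before [1, 4]. Nothing else is added, and two hypotheses are relaxed: we allow $1<p<\infty$ and $h\in L_q$, where [11] has $p\ge2$ and $h\in L_2$.

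Section 2 contains the hypotheses and the classical facts we use. Section 3 solves the delay equation on a short interval, and Section 4 proves the main theorem. Section 5 gives examples concerning (A0).

## 2 Preliminaries

Let $H$ be a real separable Hilbert space and $V$ a reflexive Banach space, densely and compactly embedded in $H$. Thus $V\hookrightarrow H\hookrightarrow V^*$, and $V$ is separable. The three norms are written $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$, and $\kappa$ is a constant with $|v|\le\kappa\|v\|$. We put $\|v\|=\infty$ for $v\in H\setminus V$.

Let $I=[0,T]$, $1<p<\infty$ and $1/p+1/q=1$. For $J=[a,b]\subset I$, set

$$W(J)=\{u\in L_p(J,V):\dot u\in L_q(J,V^*)\},\qquad \|u\|_{W(J)}^2=\|u\|_{L_p(J,V)}^2+\|\dot u\|_{L_q(J,V^*)}^2 .$$

The space $PF$ consists of the left continuous maps $[-r,0]\to H$ that have right limits and finitely many discontinuities. The space $PC$ consists of the left continuous maps $I\to H$ that have right limits and are continuous outside $D$. Both carry the supremum norm, and $\|\cdot\|_\infty$ denotes the norm of $C(J,H)$. The case $m=0$ is allowed.

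Fix $\phi\in PF$. A *trajectory* is a map $x:[-r,T]\to H$ with $x_0=\phi$ and $x|_I\in PC$. For a trajectory, $x_t\in PF$ for every $t\in I$.

Our hypotheses are the following.

**(A1)** The map $A:I\times V\to V^*$ is measurable in $t$, and monotone and hemicontinuous in $v$. There are $c_1,c_2,c_3>0$ and $0\le c_4\in L_q(I)$ such that, for all $t$ and $v$,
$$\langle A(t,v),v\rangle\ge c_1\|v\|^p-c_2,\qquad \|A(t,v)\|_*\le c_4(t)+c_3\|v\|^{p-1}.$$

**(A2)** The map $f:I\times PF\to H$ is measurable in $t$ and continuous in $\psi$. There are $\alpha\ge0$ and $0\le h\in L_q(I)$ such that, for all $t$ and $\psi$,
$$|f(t,\psi)|\le h(t)+\alpha\|\psi\|_{PF}^{2/q}.$$

**(A3)** Each $G_i:H\to H$ is bounded on bounded sets.

**(A0)** For every trajectory $x$, the map $t\mapsto f(t,x_t)$ is measurable.

If $p\ge2$, then $L_2(I)\subset L_q(I)$, so (A1)–(A3) cover the hypotheses of [11].

We quote only the following textbook facts, which are also the starting point of [11]. They involve no delay, no perturbation and no compactness.

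**Theorem 2.1** ([12, Proposition 23.23 and Theorem 30.A]) *Let $J=[a,b]\subset I$.*

*(i) $W(J)\subset C(J,H)$, and $|w(t)|^2-|w(s)|^2=2\int_s^t\langle\dot w,w\rangle\,d\tau$ for $w\in W(J)$ and $s,t\in J$.*

*(ii) Under (A1), the map $u\mapsto A(\cdot,u(\cdot))$ sends $L_p(J,V)$ into $L_q(J,V^*)$. For each $\xi\in H$ and $g\in L_q(J,V^*)$ there is exactly one $u\in W(J)$ with*
$$\dot u+A(t,u)=g\ \text{ a.e. on }J,\qquad u(a)=\xi. \tag{2.1}$$

## 3 The functional differential equation on a short interval

Let $J=[a,b]\subset I$, and let $y$ be the restriction of a trajectory to $[-r,a]$. Let $\xi\in H$, with $\xi=y(a)$ unless $a\in D$.

For $u\in C(J,H)$ with $u(a)=\xi$, let $\hat u$ be the trajectory that equals $y$ on $[-r,a]$, $u$ on $(a,b]$, and $u(b)$ after $b$. Put
$$(Fu)(t)=f(t,\hat u_t),\qquad t\in J.$$
Then $(Fu)(t)$ depends only on $u|_{[a,t]}$. By (A2), it depends continuously on $u$ in the norm $\|\cdot\|_\infty$. We study the problem

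$$\dot u+A(t,u)=Fu\ \text{ a.e. on }J,\qquad u(a)=\xi,\qquad u\in W(J). \tag{3.1}$$

**Theorem 3.1** *Assume (A0)–(A2). There is a constant $K\ge1$, depending only on $p,T,\kappa,c_1,c_2,\alpha,h$, with the following property. If $b-a\le1/(2K)$, then (3.1) has a solution. Moreover, if $\rho\ge\max\{|\xi|,\sup|y|\}$ and $R^2=2(\rho^2+K)$, then every solution satisfies*
$$\|u\|_\infty\le R,\qquad c_1\int_J\|u\|^p\,dt\le R^2. \tag{3.2}$$

**Proof** For $g\in L_q(J,H)$, denote the solution of (2.1) by $Sg$.

*Step 1: Two inequalities.* Let $u=Sg$ and $v=S\tilde g$. Theorem 2.1(i) and monotonicity give
$$|u(t)-v(t)|^2\le|u(s)-v(s)|^2+2\int_s^t|g-\tilde g|\,|u-v|\,d\tau,\qquad a\le s\le t\le b. \tag{3.3}$$

Coercivity and Young's inequality give, with $C=C(p,\kappa,c_1)$,
$$\frac{d}{dt}|u|^2+2c_1\|u\|^p\le2c_2+2\kappa|g|\,\|u\|\le 2c_2+c_1\|u\|^p+C|g|^q .$$
If $|g|\le h+\alpha\lambda^{2/q}$ for some $\lambda\ge 0$, then $|g|^q\le2^{q-1}(h^q+\alpha^q\lambda^2)$. Integration therefore yields
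$$|u(t)|^2+c_1\int_a^t\|u\|^p\,d\tau\le|\xi|^2+K+K(b-a)\lambda^2\le\rho^2+K+\tfrac12\lambda^2 . \tag{3.4}$$
Here we have chosen $K=1+2c_2T+2^{q-1}C(\|h\|_{L_q(I)}^q+\alpha^q)$ and used $b-a\le1/(2K)$.

Put $\gamma=h+\alpha R^{2/q}$ and
$$\mathcal G=\{g\in L_q(J,H):|g|\le\gamma\text{ a.e.}\},\qquad B=\{u\in C(J,H):u(a)=\xi,\ \|u\|_\infty\le R\}.$$
The set $B$ is closed and contains the constant $\xi$. By (A0) and (A2), $F(B)\subset\mathcal G$. For $\lambda=R$ the right side of (3.4) equals $R^2$. Hence every element of $S(\mathcal G)$ satisfies (3.2), and in particular $S(\mathcal G)\subset B$.

If $u$ is any solution of (3.1), apply (3.4) with $\lambda=\max\{\rho,\|u\|_\infty\}$. This gives $\lambda^2\le\rho^2+K+\lambda^2/2$, that is, $\lambda\le R$. So $u\in B$, and $u=SFu$ satisfies (3.2). It remains to prove existence.

*Step 2: $S(\mathcal G)$ is relatively compact in $C(J,H)$.* We prove total boundedness. It suffices to show that, for each $\varepsilon>0$, every sequence $(u_n)$ in $S(\mathcal G)$ has two terms at distance at most $\varepsilon$.

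Choose $\delta=(b-a)/N$ so small that $8R\int_E\gamma\le\varepsilon^2/2$ for every interval $E\subset J$ of length at most $\delta$. By (3.3),
$$|u_n(t)-u_l(t)|^2\le|u_n(s)-u_l(s)|^2+\varepsilon^2/2\qquad\text{if }0\le t-s\le\delta. \tag{3.5}$$
By (3.2),
$$\int_a^{a+\delta}\sum_{k=0}^{N-1}\|u_n(s+k\delta)\|^p\,ds=\int_J\|u_n\|^p\,dt\le R^2/c_1 .$$
By Fatou's lemma, the sum has a finite lower limit as $n\to\infty$ at some $s\in(a,a+\delta)$. Along a subsequence, the values of $u_n$ at the $N$ points $s+k\delta$ are therefore bounded in $V$.

Since $V\hookrightarrow H$ is compact, there are $n\ne l$ with $|u_n-u_l|^2\le\varepsilon^2/2$ at all these points. The same holds at $a$, where $u_n=u_l=\xi$. For every $t\in J$, one of these $N+1$ points lies in $[t-\delta,t]$. Hence (3.5) gives $\|u_n-u_l\|_\infty\le\varepsilon$.

*Step 3: Existence.* Put $\delta_n=(b-a)/n$ and
$$(\tau_nu)(t)=u(\max\{a,t-\delta_n\}),\qquad \Phi_n=SF\tau_n:B\to B.$$
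If $u,v\in B$ agree on $[a,s]$, then $F\tau_nu$ and $F\tau_nv$ agree on $[a,s+\delta_n]\cap J$. By (3.3), so do $\Phi_nu$ and $\Phi_nv$. All elements of $B$ agree at $a$, so the $n$-th iterate $\Phi_n^n$ is constant on $B$. Its value $u_n$ satisfies
$$u_n=\Phi_n^n(\Phi_nu_n)=\Phi_n(\Phi_n^nu_n)=\Phi_nu_n .$$

By Step 2, a subsequence of $(u_n)$ converges uniformly to some $u\in B$. Along this subsequence,
$$\|\tau_nu_n-u\|_\infty\le\|u_n-u\|_\infty+\|\tau_nu-u\|_\infty\to0 .$$
Thus $F\tau_nu_n\to Fu$ pointwise, and these functions are bounded in norm by $\gamma$. By (3.3) with $s=a$ and dominated convergence,
$$\|u_n-SFu\|_\infty^2\le4R\int_J|F\tau_nu_n-Fu|\,dt\to0 .$$
Hence $u=SFu$, and $u$ solves (3.1). $\square$

Inequality (3.3) also recovers the uniqueness statement of [11], under the following condition.

**(A4)** On each bounded subset of $PF$, the map $f(t,\cdot)$ is Lipschitz, uniformly in $t$.

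**Theorem 3.2** *Under (A0)–(A2) and (A4), problem (3.1) has at most one solution.*

**Proof** Let $u,v$ be solutions, and let $L$ be a Lipschitz constant on a ball containing their histories. Let $s$ be maximal with $u=v$ on $[a,s]$. If $s<b$, choose $s'\in(s,b]$ with $2L(s'-s)<1$, and put $d=\max_{[s,s']}|u-v|$. Then (3.3) gives $d^2\le2L(s'-s)d^2$. So $d=0$, contrary to the choice of $s$. $\square$

## 4 The impulsive delay equation

Put $t_0=0$ and $t_{m+1}=T$.

**Definition 4.1** A *$PWC$ solution* of (1.1) is a trajectory $x$ whose restriction to each $(t_i,t_{i+1})$ belongs to $W([t_i,t_{i+1}])$, and which satisfies the jump conditions and, almost everywhere in $V^*$, the differential equation. We write
$$\|x\|_{PWC}=\sum_{i=0}^m\|x\|_{W([t_i,t_{i+1}])}+\sum_{i=1}^m|x(t_i+)-x(t_i)| .$$

**Theorem 4.1** *Let $\phi\in PF$ and assume (A0)–(A3). Then (1.1) has a $PWC$ solution. Every $PWC$ solution satisfies*
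$$\|x\|_{PWC}\le M,\qquad\|x\|_{PC}\le M,$$
*with a constant $M$ that depends on $\phi$ only through a bound for $\|\phi\|_{PF}$.*

**Proof** Take a partition $0=s_0<\dots<s_\nu=T$ that contains $D$ and has mesh at most $1/(2K)$. Start with $x=\phi$ on $[-r,0]$.

Suppose $x$ has been constructed on $[-r,s_j]$. Apply Theorem 3.1 with $J=[s_j,s_{j+1}]$, $y=x|_{[-r,s_j]}$ and
$$\xi=\begin{cases}x(s_j)+G_i(x(s_j)),&s_j=t_i\in D,\\ x(s_j),&s_j\notin D,\end{cases}$$
and continue $x$ by the resulting solution on $(s_j,s_{j+1}]$. At a partition point outside $D$ the two pieces have the same value, so they join to a function of class $W$. After $\nu$ steps we have a $PWC$ solution.

Conversely, every $PWC$ solution solves these $\nu$ problems in turn. Choose $R_0\ge\|\phi\|_{PF}$ and define
$$\rho_j=R_j+\sum_{i=1}^m\sup_{|z|\le R_j}|G_i(z)|,\qquad R_{j+1}=\sqrt{2(\rho_j^2+K)} .$$
These numbers are finite by (A3). Induction with (3.2) gives
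$$\sup_{[-r,s_{j+1}]}|x|\le R_{j+1},\qquad c_1\int_{s_j}^{s_{j+1}}\|x\|^p\,dt\le R_{j+1}^2 .$$
This bounds $\|x\|_{PC}$, the jumps and $\|x\|_{L_p(I,V)}$. Finally, the equation gives
$$\|\dot x\|_*\le c_4+c_3\|x\|^{p-1}+\kappa\big(h+\alpha R_\nu^{2/q}\big)\quad\text{a.e.}$$
Since $(p-1)q=p$, the right side is bounded in $L_q(I)$. $\square$

**Remark 4.1** Hypothesis (A3) was used only for the uniform bound; existence holds for arbitrary maps $G_i:H\to H$. If (A4) also holds, Theorem 3.2 applied on successive intervals shows that the solution is unique.

## 5 Examples

**Example 5.1** *Hypothesis (A0) cannot be omitted.* Let $A$ be any operator satisfying (A1), and let $e\in V$ with $|e|=1$. Take $m=1$, $\phi=0$ and $G_1\equiv e$. Choose $0<\ell<\min\{r,T-t_1\}$ and a set $E\subset(0,\ell)$ that is not Lebesgue measurable. Define
$$f(t,\psi)=\Big(\sup_{s\in E}\min\{1,|\psi((-s)+)-\psi(-s)|\}\Big)\,e .$$
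This map is independent of $t$, bounded by $1$, and Lipschitz on $PF$ with constant $2$. Thus (A1)–(A4) hold, also in the form printed in [11] when $p\ge2$.

A solution $x$ would have exactly one discontinuity, namely the jump $e$ at $t_1$. For $t\in(t_1,t_1+\ell)$ we would then have $f(t,x_t)=\mathbf 1_E(t-t_1)\,e$, and so
$$\langle\dot x(t)+A(t,x(t)),e\rangle=\mathbf 1_E(t-t_1)\quad\text{a.e. on }(t_1,t_1+\ell).$$
The left side is measurable and the right side is not. Hence (1.1) has no solution.

**Example 5.2** *Hypothesis (A0) is automatic for discrete and distributed delays.* Let
$$f(t,\psi)=g\Big(t,\psi(-r_1),\dots,\psi(-r_n),\int_{-r}^0k(\theta)\psi(\theta)\,d\theta\Big),$$
where $0\le r_j\le r$, $k\in L_1(-r,0)$, and $g:I\times H^{n+1}\to H$ is measurable in $t$ and continuous in the other variables. Along a trajectory, the last $n+1$ arguments of $g$ are piecewise continuous functions of $t$. Therefore (A0) holds for every $\phi\in PF$. The delay term in the example of [11, Section 5] depends on a single discrete delay, so it is of this type.

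For a concrete case, let $\Omega\subset\mathbb R^d$ be a bounded domain, $p\ge2$, $V=W_0^{1,p}(\Omega)$ and $H=L_2(\Omega)$. Let $\beta:\mathbb R\to\mathbb R$ be continuous and of at most linear growth. Consider
$$\partial_tx-\operatorname{div}\big(|\nabla x|^{p-2}\nabla x\big)=\beta(x(t-r)),\qquad x|_{\partial\Omega}=0,\qquad x(t_i+)=-x(t_i).$$
The $p$-Laplacian satisfies (A1). The right-hand side satisfies (A2) because $2/q\ge1$, and $G_i(z)=-2z$ satisfies (A3). Theorem 4.1 gives a solution for every initial history $\phi\in PF$.

## References

Only [12] is used in the proofs. References [1, 2, 4, 9, 10] are cited from memory, for attribution.

[1] Ballinger, G. and Liu, X. Existence and uniqueness results for impulsive delay differential equations. *Dynam. Contin. Discrete Impuls. Systems* **5** (1999) 579–591.

[2] Baras, P. Compacité de l'opérateur $f\mapsto u$ solution d'une équation non linéaire $(du/dt)+Au\ni f$. *C. R. Acad. Sci. Paris Sér. A* **286** (1978) 1113–1116.

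[3] Eikmeier, A. and Emmrich, E. On a multivalued differential equation with nonlocality in time. arXiv:1907.00017 (2019).

[4] Guedda, L. Some remarks in the study of impulsive differential equations and inclusions with delay. *Fixed Point Theory* **12** (2011) 349–354.

[5] Maitre, E. On a nonlinear compactness lemma in $L^p(0,T;B)$. arXiv:math/0107026 (2001).

[6] Migórski, S. Existence and relaxation results for nonlinear evolution inclusions revisited. *J. Appl. Math. Stochastic Anal.* **8** (2) (1995) 143–149.

[7] Papageorgiou, N.S. and Shahzad, N. Existence and strong relaxation theorems for nonlinear evolution inclusions. *Yokohama Math. J.* **43** (1995) 73–88.

[8] Rossi, R. and Savaré, G. Tightness, integral equicontinuity and compactness for evolution problems in Banach spaces. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* **2** (2) (2003) 395–431.

[9] Tonelli, L. Sulle equazioni funzionali del tipo di Volterra. *Bull. Calcutta Math. Soc.* **20** (1928) 31–48.

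[10] Vrabie, I.I. *Compactness Methods for Nonlinear Evolutions.* Longman, Harlow, 1987.

[11] Wei, W., Hou, S.H. and Teo, K.L. On a class of strongly nonlinear impulsive differential equation with time delay. *Nonlinear Dynamics and Systems Theory* **6** (3) (2006) 281–293.

[12] Zeidler, E. *Nonlinear Functional Analysis and its Applications II/A, II/B.* Springer, New York, 1990.
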